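\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{rmk}[theorem]{Remark}
\DeclareMathOperator{\vol}{vol}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}

\begin{document}
\title{The complexity of calculating the star discrepancy of a good lattice point set from its generator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fixed dimension $d$, a good lattice point set with $N$ points is specified by $O(\log N)$ bits, and its points in any given box can be counted in time polynomial in $\log N$. We prove that, for every fixed $d\geq3$, its star discrepancy cannot be approximated within a factor $\frac45(\pi/2)^{d-2}$ in such time unless $\mathrm{NP}=\mathrm{RP}$. This remains true when $N$ is prime and the discrepancy is $O((\log N)^{d+1}/N)$. For $d=2$ we give a fully polynomial approximation scheme, so under the same assumption three is the first dimension without one. The hardness, again under randomized reductions and for input in binary, extends to the extreme discrepancy and to initial segments of Kronecker sequences in dimension two and above. The proof plants arbitrarily many partly prescribed vectors in the dual lattice while keeping the contribution of all other dual vectors polylogarithmic.
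\end{abstract}

\section{Introduction}
\label{sec:intro}

We study the calculation of the star discrepancy
\begin{equation}\label{eq:star}
d^*_\infty(U)=\sup_{u\in[0,1]^d}\Bigl|\vol(u)-\frac1N A(u;U)\Bigr|,\qquad A(u;U)=|[0,u)\cap U|,
\end{equation}
where $\vol(u)=u_1\cdots u_d$ and $U$ is a good lattice point (GLP) set, also called a rank-1 lattice:
\begin{equation}\label{eq:glp}
U=U(N,g)=\bigl\{\,ig/N \bmod 1 \;\big|\; i=0,1,\dots,N-1\bigr\}.
\end{equation}
Here every entry of $g\in\{1,\dots,N-1\}^d$ is coprime to $N$. These sets are the nodes of lattice rules, and they include the sets of successive $d$-tuples of full-period Lehmer generators with the origin added \cite{Nie}. Throughout, $d$ is fixed and \emph{the input is the pair $(N,g)$ in binary}. Polynomial time therefore means time polynomial in $\log N$.

GLP sets are a standard test bed for Eq.~\eqref{eq:star}. They were used for threshold accepting by Winker and Fang \cite{WF} and by Gnewuch, Wahlstr\"om and Winzen \cite{GWW}. Shao and Wu \cite{SW} wrote Eq.~\eqref{eq:star} as two multiple choice polynomial programs and treated them by an ODE approach. On GLP sets with $4\leq d\leq11$ they reached at least $0.91$ times the values found in \cite{GWW}. The usual reason for turning to such heuristics is that the star discrepancy is NP-hard \cite{GSW} and W[1]-hard \cite{GKWW}; see \cite{DGW} for a review. However, both results need an unbounded dimension and specially designed point sets, so they do not apply to Eq.~\eqref{eq:glp}. The heuristics, like the exact $O(N^{d/2+1})$ algorithm of \cite{DEM}, begin by listing all $N$ points. This raises the question whether the lattice structure makes the problem easy.

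There is some evidence that it does. Barvinok's algorithm \cite{Bar} evaluates $A(u;U)$ in polynomial time, and the Zaremba index determines the discrepancy up to a factor $O((\log N)^{d-1})$ \cite[Chapter 5]{Nie}. For $d=2$, Dieter \cite{Die} expressed the number of points in a rectangle by generalized Dedekind sums, and Afflerbach and Weilb\"acher \cite{AW} calculated the rectangle discrepancy of large generators. Schoissengeier \cite{Sch} found an explicit formula for the discrepancy of an initial segment of a one-dimensional Kronecker sequence.

We show that the situation changes at $d=3$. An algorithm approximates a positive quantity $D$ within a factor $\gamma$ if it returns a number in $[D/\gamma,D]$, with probability at least $2/3$ if it is randomized. A zero-error reduction is a randomized many-one reduction that is always correct and runs in expected polynomial time.

\begin{theorem}\label{thm:hard}
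For every fixed $d\geq3$ there is a constant $C_d$ with the following property. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time polynomial in $\log N$ approximates $d^*_\infty(U(N,g))$ within the factor
\[
\gamma_d=\frac45\Bigl(\frac\pi2\Bigr)^{d-2},
\]
even on inputs with $N$ prime and $d^*_\infty(U(N,g))\leq C_d(\log N)^{d+1}/N$. Deciding whether $d^*_\infty(U(N,g))$ is at least a given rational number is NP-complete under zero-error reductions.
\end{theorem}

\begin{theorem}\label{thm:plane}
For $d=2$ and $0<\varepsilon<1$, a deterministic algorithm calculates $Nd^*_\infty(U(N,g))$ from below with additive error at most $\varepsilon$, in time polynomial in $\log N$ and $1/\varepsilon$.
\end{theorem}

Since $Nd^*_\infty(U)\geq1$, Theorem~\ref{thm:plane} gives a fully polynomial approximation scheme. By contrast, unless $\mathrm{NP}=\mathrm{RP}$, no method of polylogarithmic cost guarantees the ratio $0.8$ for $d=3$, or the ratio $0.022$ for $d=11$. Theorem~\ref{thm:other} gives similar hardness results for arbitrary axis-parallel boxes and for Kronecker sequences.

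We know of no earlier hardness result for the star discrepancy in a fixed dimension. The closest work concerns minimizing the number of integer points in a translate of a given polytope. Eisenbrand and H\"ahnle \cite{EH} proved this NP-hard for polygons with many edges, and Nguyen and Pak \cite{NP} did so for polytopes in $\R^6$ with a bounded number of vertices. In those reductions the polytope is designed freely. In Eq.~\eqref{eq:star} all anchored boxes compete, so the lattice must be controlled at every aspect ratio at once. We obtain this control from a conditioned version of the averaging argument of Korobov and Hlawka (see \cite[Chapter 5]{Nie}). Nested constructions of a related kind are used in multiplicative Diophantine approximation \cite{BV}.

Section~\ref{sec:plant} states the planting result and describes the construction. Section~\ref{sec:rem} estimates the dual vectors that were not planted, and Section~\ref{sec:impl} turns the construction into a GLP set. Theorem~\ref{thm:hard} is proved in Section~\ref{sec:star} and extended in Section~\ref{sec:other}. Section~\ref{sec:plane} proves Theorem~\ref{thm:plane}, and Section~\ref{sec:concl} lists what remains open.

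\section{The planting approach: Prescribing the dominant dual vectors}
\label{sec:plant}

We write $[m]=\{1,\dots,m\}$, $\e(x)=\exp(2\pi\mathrm{i}x)$, and $\|x\|$ for the distance from $x$ to $\Z$. For vectors, $|h|$ is the maximum norm, $h\circ u$ is the entrywise product, and $r(h)=\prod_j\max\{1,|h_j|\}$. The mean of a function $F$ over a set $S$ is $\av{F}{S}$. Constants in $O(\cdot)$ depend only on $d$.

Let $\Delta(v,u)=|U\cap[v,u)|-N\vol([v,u))$ for a box $[v,u)\subseteq[0,1]^d$. If $N$ is odd and $u,v\in N^{-1}\Z^d$, Fourier inversion modulo $N$ gives
\begin{equation}\label{eq:fourier}
\Delta(v,u)=N\sum_{\substack{0<|h|<N/2\\ h\cdot g\equiv0\ (\mathrm{mod}\ N)}}\ \prod_{j=1}^d\chi_j(h_j),\qquad
\chi_j(q)=\frac1N\sum_{Nv_j\leq y<Nu_j}\e(qy/N).
\end{equation}
For $|q|<N/2$, summing the geometric series yields
\begin{equation}\label{eq:chi}
|\chi_j(q)|\leq\frac1{r(q)},\qquad
\chi_j(q)=\frac{\e(qu_j)-\e(qv_j)}{2\pi\mathrm{i}q}\Bigl(1+O\Bigl(\frac{|q|}N\Bigr)\Bigr)\quad\text{if }q\neq0.
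\end{equation}
Thus the multiples of a dual vector $h$ without zero entries contribute approximately $2N\pi^{-d}(h_1\cdots h_d)^{-1}\Psi(h\circ u;h\circ v)$, where
\begin{equation}\label{eq:Psi}
\Psi(x;x')=\sum_{l\geq1}\frac1{l^d}\cos\Bigl(\pi l\sum_{j=1}^d(x_j+x'_j)\Bigr)\prod_{j=1}^d\sin\bigl(\pi l(x_j-x'_j)\bigr).
\end{equation}
This function has period $1$ in each variable and is Lipschitz for $d\geq3$. We put $\Psi(x)=\Psi(x;0)$. The next proposition makes $\Delta$ essentially a sum of $m$ such terms. Their first $d-2$ frequencies are prescribed and their last two are lacunary.

\begin{prop}\label{prop:plant}
Fix $d\geq3$ and $0<\eta\leq1/8$. There is an algorithm with expected polynomial running time which, given $a^1,\dots,a^m\in(\Z\setminus\{0\})^{d-2}$ in binary and $\epsilon_1,\dots,\epsilon_m\in\{\pm1\}$, always returns a prime $N$, a generator $g$ with $g_d=1$, a positive integer $B$ and integer vectors $h^t=(a^t,b_t,c_t)$, $t\in[m]$, such that:
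\begin{enumerate}[(1)]
\item the sequences $1,b_1,\dots,b_m$ and $1,|c_m|,\dots,|c_1|,N$ grow by a factor of at least $1/\eta$ at each step;
\item $mB\leq C(\log N)^{d+1}$, where $C$ depends only on $d$ and $\eta$;
\item for every box $[v,u)\subseteq[0,1]^d$,
\begin{equation}\label{eq:plant}
\Bigl|\Delta(v,u)-\frac{2B}{\pi^d}\sum_{t=1}^m\epsilon_t\Psi(h^t\circ u;h^t\circ v)\Bigr|\leq\eta mB.
\end{equation}
\end{enumerate}
\end{prop}

The proof occupies the rest of this section and Sections~\ref{sec:rem} and \ref{sec:impl}. Let $K$ be the least power of two that is at least $\max\{K_0,2^m,r(a^1),\dots,r(a^m)\}$, and put
\begin{equation}\label{eq:param}
s=d-1,\qquad X=K^{400m},\qquad n=\log_2X,\qquad B=\lceil C_1n^{d+1}/m\rceil.
\end{equation}
The constant $C_1=C_1(d,\eta)$ is fixed in Section~\ref{sec:cost}, and $K_0=K_0(d,\eta)$ is then taken sufficiently large. Since $m$, $n$ and $B$ are bounded by powers of $\log K$, any fixed monomial in them may be assumed smaller than $\sqrt K$.

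We first treat $\alpha=(g_1,\dots,g_s)/N$ as a real vector, and confine it to random nested parallelepipeds
\[
[0,1]^s=Q_0\supseteq S_1\supseteq Q_1\supseteq\dots\supseteq S_m\supseteq Q_m\supseteq S_{m+1}.
\]
In step $t\in[m]$ we write $a=a^t$ and
\begin{equation}\label{eq:scales}
M=M_t=K^{22t},\qquad L=L_t=K^{17}/M,\qquad\lambda=K^{11}/M,\qquad\bar k=(a,M)\in\Z^s.
\end{equation}
For a center $\bar\alpha\in\R^s$, consider the affine coordinates
\begin{equation}\label{eq:T}
T_1=\frac{\bar k\cdot(\alpha-\bar\alpha)}{\lambda},\qquad T_j=\frac{\bar k_j(\alpha_j-\bar\alpha_j)}{L},\quad 2\leq j\leq s.
\end{equation}
Tile $\R^s$ face to face by translates of the thin parallelepiped $\{|T|\leq1\}$, with one tile centered at $0$. Choose $S_t$ uniformly among the tiles contained in $Q_{t-1}$, and let $\bar\alpha$ be its center. Next, look for integers $b_t,p_t$ such that, with $k^t=(a,b_t)$,
\begin{equation}\label{eq:IP}
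0\leq b_t-M\leq M/K^7,\qquad b_t\equiv1\ (\mathrm{mod}\ a_1),\qquad|k^t\cdot\bar\alpha-p_t|\leq\lambda/2.
\end{equation}
If there are none, the construction fails. Otherwise $k^t$ is a primitive vector. Define a number $\delta_t$ and an affine function $Z$ of $\alpha$ by
\begin{equation}\label{eq:Z}
\delta_t=\frac{\epsilon_t}{Bk^t_1\cdots k^t_s},\qquad p_t-k^t\cdot\alpha=\delta_t\Bigl(1+\frac ZK\Bigr),
\end{equation}
and let $Q_t$ be the set on which $|Z|,|T_2|,\dots,|T_s|\leq1-1/K$. Note that
\begin{equation}\label{eq:delta}
\frac1{2BKM_t}\leq|\delta_t|\leq\frac1{BM_t}.
\end{equation}
We have $k^t\cdot\alpha-p_t=(k^t\cdot\bar\alpha-p_t)+\lambda T_1+(b_t-M)LT_s/M$ and $(b_t-M)L/M\leq\lambda/K$. Solving for $T_1$ gives an affine function $\phi$ with
\begin{equation}\label{eq:phi}
T_1=\phi(Z,T_s),\qquad|\phi|\leq1\ \text{ on }Q_t,\qquad|\partial\phi/\partial T_s|\leq1/K.
\end{equation}
In particular $Q_t\subseteq S_t$.

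In the last step, $t=m+1$, we tile $\R^s$ by axis-parallel cubes of side $2\rho$, where $\rho=X^{-1/8}=K^{-50m}$. We choose $S_{m+1}$ uniformly among those contained in $Q_m$.

\section{Analysis of the remainder}
\label{sec:rem}

The other dual vectors are measured by
\begin{equation}\label{eq:R}
R_t(\alpha)=\sum_{k\in\mathcal K_t}\frac{f(k\cdot\alpha)}{r(k)},\qquad f(x)=\frac1{\|x\|+1/X}.
\end{equation}
Here $\mathcal K_t$ consists of all $k\in\Z^s$ with $0<|k|\leq X$, except the vectors $lk^{t'}$ with $t'\leq t$ and $1\leq|l|\leq K$. No vector with first entry $0$ is ever removed. Since $\int_0^1f\leq2n$, we have
\begin{equation}\label{eq:fmean}
\av{R_0}{Q_0}=O(n^d),\qquad \av{f}{I}\leq2n(1+1/|I|)\quad\text{for every interval $I$ of length $|I|$}.
\end{equation}
We shall show that the expected mean of the remainder hardly grows, although the parallelepipeds become exponentially small. First we check that a moderate mean prevents failure.

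\begin{prop}\label{prop:exist}
If $\av{R_{t-1}}{S_t}\leq K$, then Eq.~\eqref{eq:IP} has a solution.
\end{prop}

\begin{proof}
Take a point of $S_t$ at which $R_{t-1}\leq K$, and let $\beta$ be its last entry. The term $k=(0,\dots,0,w)$ of Eq.~\eqref{eq:R} shows that $\|w\beta\|\geq1/(2Kw)$ for $1\leq w\leq X/(2K)$.

Put $H=|a_1|\leq K$ and $P=K^3/\lambda=M/K^8$. Dirichlet's theorem gives coprime integers $p',q$ with $1\leq q\leq P$ and $|qH\beta-p'|\leq1/P$. Taking $w=qH$ above, we get $q\geq P/(2K^2)$. For $0\leq i<q$, the number $iH\beta$ is within $1/P$ of $ip'/q$. Hence every real number is, modulo $1$, within $1/(2q)+1/P\leq2\lambda/K$ of some such $iH\beta$.

Let $b'\in[M,M+H)$ be congruent to $1$ modulo $H$. We can choose $i$ so that $b_t=b'+iH$ satisfies
\[
\|\bar k\cdot\bar\alpha+(b_t-M)\beta\|\leq2\lambda/K.
\]
Also $0\leq b_t-M\leq qH\leq M/K^7$ and $|\beta-\bar\alpha_s|\leq L/M$. Replacing $\beta$ by $\bar\alpha_s$ therefore costs at most $\lambda/K$, and $\|k^t\cdot\bar\alpha\|\leq3\lambda/K\leq\lambda/2$.
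\end{proof}

The next estimate is the main step. If $k$ is not nearly parallel to $k^t$, then $k\cdot\alpha$ has almost the same distribution on $Q_t$ as on $S_t$. If it is nearly parallel but not a multiple, eliminating its first entry produces a vector of much larger weight $1/r$, to which its contribution can be charged.

\begin{prop}\label{prop:step}
If step $t\in[m]$ does not fail, then
\begin{equation}\label{eq:step}
\av{R_t}{Q_t}\leq\bigl(1+O(1/K)\bigr)\av{R_{t-1}}{S_t}+O(nB/K).
\end{equation}
\end{prop}

\begin{proof}
For $k\in\mathcal K_t$ put $\kappa_j=k_j/\bar k_j$. By Eq.~\eqref{eq:T},
\begin{equation}\label{eq:mode}
k\cdot\alpha=k\cdot\bar\alpha+\kappa_1\lambda T_1+\sum_{j=2}^s(\kappa_j-\kappa_1)LT_j.
\end{equation}
We divide $\mathcal K_t$ into three groups.

\emph{Group 1: $|\kappa_j-\kappa_1|>2K^{-5}|\kappa_1|$ for some $j\geq2$.} This includes every $k$ with $k_1=0$. The number $\theta=\kappa_1\lambda/((\kappa_j-\kappa_1)L)$ satisfies $|\theta|\leq1/(2K)$. Fix $Z$ and a number $\tau\in[-1,1]$, and substitute
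\[
\tilde T_j=T_j+\theta\bigl(\phi(Z,T_s)-\tau\bigr),\qquad\tilde T_i=T_i\quad(2\leq i\leq s,\ i\neq j).
\]
By Eq.~\eqref{eq:phi}, this affine map sends $[-1+1/K,1-1/K]^{s-1}$ into $[-1,1]^{s-1}$ and has Jacobian at least $1-1/K$. By Eq.~\eqref{eq:mode}, $k\cdot\alpha$ takes the same value at the point $(Z,T_2,\dots,T_s)$ of $Q_t$ and at the point $(\tau,\tilde T_2,\dots,\tilde T_s)$ of $S_t$. Changing variables and then averaging over $Z$ and $\tau$, we obtain
\begin{equation}\label{eq:group1}
\av{f(k\cdot\alpha)}{Q_t}\leq(1-1/K)^{-s}\av{f(k\cdot\alpha)}{S_t}.
\end{equation}
So this group contributes at most $(1+O(1/K))\av{R_{t-1}}{S_t}$.

\emph{Group 2: $k=lk^t$ with $l\in\Z$ and $|l|>K$.} Here $r(k)\geq l^2r(k^t)$, because $s\geq2$. As $Z$ varies, $k\cdot\alpha$ runs through an interval of length at least $|l\delta_t|/K$. By Eq.~\eqref{eq:fmean} and $r(k^t)|\delta_t|=1/B$, this group contributes at most
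\[
\sum_{|l|>K}\frac{2n}{l^2r(k^t)}\Bigl(1+\frac K{|l\delta_t|}\Bigr)=O(nB/K).
\]

\emph{Group 3: all remaining $k$.} Now $k_1\neq0$. The vector $w=a_1k-k_1k^t$ has $w_1=0$, and it is nonzero since $k^t$ is primitive. For $j\geq2$ we have $|\kappa_1|\leq2|\kappa_j|$, and hence
\[
|a_1k_j-k_1\bar k_j|=|a_1\bar k_j|\,|\kappa_j-\kappa_1|\leq4K^{-4}|k_j|.
\]
Also $|k_1|M\leq2K|k_s|$, which gives $|k_1|(b_t-M)\leq2K^{-6}|k_s|$ and $|k_s|\geq K^4$. Therefore $|w_j|\leq5K^{-4}|k_j|$ for all $j\geq2$, and
\begin{equation}\label{eq:weight}
w\in\mathcal K_t,\qquad\frac1{r(k)}\leq\frac{5K^{-4}}{|k_1|\,r(w)}.
\end{equation}

Put $x=w\cdot\alpha$ and $y=k_1\delta_t$. The number $x$ depends only on $T_2,\dots,T_s$. From $\|a_1k\cdot\alpha\|\leq K\|k\cdot\alpha\|$ and Eq.~\eqref{eq:Z} we get
\[
f(k\cdot\alpha)\leq Kf\bigl(x-y(1+Z/K)\bigr).
\]
If $\|x\|\geq4|y|$, the last value of $f$ is at most $2f(x)$. Otherwise, by Eq.~\eqref{eq:fmean}, its mean over $Z$ is at most
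\[
\min\{X,\,2n(1+K/|y|)\}\leq\min\{X,\,10nK/\|x\|\}\leq20nKf(x).
\]
Applying Eq.~\eqref{eq:group1} to $w$, we conclude that
\[
\av{f(k\cdot\alpha)}{Q_t}=O(nK^2)\,\av{f(w\cdot\alpha)}{S_t}.
\]
The pair $(w,k_1)$ determines $k$, and $\sum_{0<|k_1|\leq X}1/|k_1|=O(n)$. By Eq.~\eqref{eq:weight}, this group contributes $O(n^2K^{-2})\av{R_{t-1}}{S_t}$. Adding the three groups proves Eq.~\eqref{eq:step}.
\end{proof}

\begin{prop}\label{prop:mean}
For $t\in[m+1]$, let $Y_t=\av{R_{t-1}}{S_t}$ if step $t$ is reached, and $Y_t=0$ otherwise. Then $\E Y_t=O(n^d)$, and the construction fails with probability $O(mn^d/K)$.
\end{prop}

\begin{proof}
We claim that the tiles of step $t$ contained in $Q_{t-1}$ fill a fraction $1-O(1/K)$ of it. It suffices to show that each affine coordinate defining $Q_{t-1}$ varies by $O(1/K)$ on a tile.

For $t\leq m$, two points of a tile differ by $O(L_t)$ in their first $s-1$ entries and by at most $2L_t/M_t$ in the last. This settles $t=1$. For $2\leq t\leq m$, the coordinates $T_2,\dots,T_s$ of step $t-1$ vary by $O(KL_t/L_{t-1})$. By Eq.~\eqref{eq:delta}, the coordinate $Z$ of that step varies by
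\[
O(K^2L_t/|\delta_{t-1}|)=O(BK^3M_{t-1}L_t)=O(B/K^2).
\]
For $t=m+1$, all coordinates vary by $O(BK^2M_m^2\rho)=O(B/K^4)$. The claim follows.

The tiles have equal volume and $R_{t-1}\geq0$. Hence, given the earlier steps, the expectation of $Y_t$ is at most $(1+O(1/K))\av{R_{t-1}}{Q_{t-1}}$. Proposition~\ref{prop:step} now gives
\[
\E Y_{t+1}\leq(1+O(1/K))\,\E Y_t+O(nB/K).
\]
Together with Eq.~\eqref{eq:fmean} and $mnB\leq K$, this yields $\E Y_t=O(n^d)$. By Proposition~\ref{prop:exist}, failure in step $t$ requires $Y_t>K$, so Markov's inequality gives the second assertion.
\end{proof}

\section{Implementation details}
\label{sec:impl}

\subsection{Rounding to a prime modulus}

Suppose that the construction has not failed. Write $S=S_{m+1}$ and let $\bar\alpha$ be its center. Choose $N$ uniformly among the primes in $[X/2,X]$. Then choose $g'\in\Z^s$ uniformly subject to $|g'/N-\bar\alpha|\leq\rho/2$, and put $g=(g',1)$. Since $S\subseteq[0,1]^s$, all entries of $g$ lie strictly between $0$ and $N$.

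Let $c_t=p_tN-k^t\cdot g'$ and $h^t=(k^t,c_t)$. Then $h^t\cdot g\equiv0$ modulo $N$. As $g'/N\in Q_t$, Eqs.~\eqref{eq:Z} and \eqref{eq:delta} give
\begin{equation}\label{eq:ct}
c_t=N\delta_t\bigl(1+O(1/K)\bigr),\qquad\frac N{h^t_1\cdots h^t_d}=\epsilon_tB\bigl(1+O(1/K)\bigr),\qquad|h^t|\leq\frac N{K^2}.
\end{equation}
Let $c(k)$ be the residue of $-k\cdot g'$ modulo $N$ in $(-N/2,N/2)$. By Eq.~\eqref{eq:chi}, the terms of Eq.~\eqref{eq:fourier} other than $lh^t$ with $t\in[m]$ and $1\leq|l|\leq K$ have total absolute value at most
\begin{equation}\label{eq:E}
\mathcal E=\sum_{k\in\mathcal K_m,\ |k|<N/2}\frac N{r(k)\,r(c(k))}.
\end{equation}

The function $R_m$ oscillates on scales much finer than $1/N$, so a separate argument is needed to compare $\mathcal E$ with $\av{R_m}{S}$. We use the following standard consequence of Weil's bound for Kloosterman sums (see \cite{Shp}). If $N$ is prime, $N\nmid y$, and $I,J$ are intervals of at most $N$ consecutive integers, then
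\begin{equation}\label{eq:weil}
\bigl|\{(i,j)\in I\times J\mid ij\equiv y\ (\mathrm{mod}\ N)\}\bigr|=|I||J|/N+O(N^{1/2+o(1)}).
\end{equation}

\begin{prop}\label{prop:round}
Given all choices up to $S$, we have $\E\,\mathcal E=O(n)\av{R_m}{S}+O(n^d)$.
\end{prop}

\begin{proof}
First consider the terms with $|k_j|>X^{3/4}$ for a given $j$. Fix $N$, the other entries of $g$, and the other $d-1$ entries of $h=(k,c)$. The condition $h\cdot g\equiv0$ then reads $k_jg_j\equiv y$, which has no solution if $N\mid y$. Otherwise recall that $g_j$ is uniform on an interval of about $\rho N$ integers. For $H\geq X^{3/4}$ we have $H\rho\geq X^{5/8}$, so Eq.~\eqref{eq:weil} gives $O(H\rho)$ solutions $(k_j,g_j)$ with $H<|k_j|\leq2H$ and $|k_j|<N/2$. The expected sum of $N/|k_j|$ over this range is therefore $O(1)$. Summing over $O(n)$ dyadic ranges, over the other entries of $h$ with their weights, and over $j$, gives $O(n^d)$.

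Now consider $|k|\leq X^{3/4}$. Suppose that $c(k)=0$. Then $k$ has at least two nonzero entries. Write $k=lk'$ with $k'$ primitive and $l\geq1$. Since $N$ is prime, $c(k')=0$. Moreover $k'\in\mathcal K_m$, because every removed vector has $c\neq0$ by Eq.~\eqref{eq:ct}. As $r(k)\geq l^2r(k')$, we lose only a factor $\zeta(2)$ by keeping just the terms in which $c(k)\neq0$ or $k$ is primitive.

Fix $k$. For an integer $p=O(X^{3/4})$, define a linear form on $\R^s\times\R$ by $\Lambda_p(z,\nu)=p\nu-k\cdot z$, and let $D_p$ be the greatest common divisor of its coefficients. We claim that $\Z^d$ has a measurable fundamental domain $\mathcal F_p$ on which
\[
|\Lambda_p(z,\nu)|\leq D_p,\qquad|(z,\nu)|=O(X^{3/4}).
\]
Indeed, $\Lambda_p(\Z^d)=D_p\Z$, so an integer translation brings any point into $|\Lambda_p|\leq D_p$. Let $\mu_1,\dots,\mu_d$ be the coefficients of $\Lambda_p$, with $|\mu_j|$ maximal, and let $e_1,\dots,e_d$ be the unit vectors. Adding multiples of the kernel vectors $\mu_je_i-\mu_ie_j$ makes each entry with $i\neq j$ at most $|\mu_j|$ in absolute value. The remaining entry is then at most $d|\mu_j|$. This proves the claim.

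To each possible outcome $(g',N)$ for which the term $k$ is kept, attach the integer $p$ with $\Lambda_p(g',N)=c(k)$, and the set $(g',N)+\mathcal F_p$ of volume $1$. For kept terms we have $D_p\leq r(c(k))$. Thus, on the attached set,
\[
X/4\leq\nu\leq2X,\qquad z/\nu\in S,\qquad|p-k\cdot z/\nu|\leq8r(c(k))/X\leq4,
\]
where the second relation holds because $|z/\nu-g'/N|=O(X^{-1/4})\leq\rho/2$. The third shows that $N/r(c(k))\leq9f(k\cdot z/\nu)$ there. Attached sets with the same $p$ are disjoint, so it also shows that no point lies in more than nine attached sets. Summing over these outcomes, we get
\[
\sum_{(g',N)}\frac N{r(c(k))}\leq81\int_{X/4}^{2X}\nu^s\,\mathrm d\nu\int_Sf(k\cdot\alpha)\,\mathrm d\alpha=O(X^d\rho^s)\av{f(k\cdot\alpha)}{S}.
\]
By Chebyshev's estimate for primes, each outcome has probability $O(nX^{-d}\rho^{-s})$. Multiplying by $1/r(k)$ and summing over $k$ finishes the proof.
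\end{proof}

\subsection{Acceptance test and running time}
\label{sec:cost}

By Propositions~\ref{prop:mean} and \ref{prop:round} and Markov's inequality, there is an integer $C_2=C_2(d)$ such that, with probability at least $2/3$, the construction does not fail and $\mathcal E\leq C_2n^{d+1}$. We fix $C_1=\lceil2^{d+1}C_2/\eta\rceil$ in Eq.~\eqref{eq:param}.

The size of $\mathcal E$ can be certified. Round each factor $\max\{1,|h_j|\}$ in Eq.~\eqref{eq:E} down to a power of two, where $h=(k,c(k))$. The resulting sum $\tilde{\mathcal E}$ lies in $[\mathcal E,2^d\mathcal E]$. To evaluate it, we count the pairs $(k,p)\in\Z^d$ for which $(k,pN-k\cdot g')$ lies in each of $O(n^d)$ dyadic boxes. Barvinok's algorithm \cite{Bar} counts the integer points of a rational polytope of fixed dimension in polynomial time, so it applies here. We then subtract the removed vectors $lh^t$, which in each box correspond to intervals of values of $l$.

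We accept if $\tilde{\mathcal E}\leq2^dC_2n^{d+1}$, and start again otherwise. Every accepted output satisfies
\begin{equation}\label{eq:accept}
\mathcal E\leq\eta mB/2.
\end{equation}

One trial takes polynomial time, since $n$ is polynomial in the input length and the data of each step have $O(n)$ bits. The system \eqref{eq:IP} is an integer program in two variables, which is solvable in polynomial time \cite{Len}. To sample a tile, we draw a uniform point of $Q_{t-1}$ to $O(n)$ binary digits, take a tile containing it, and check exactly that this tile lies in $Q_{t-1}$. This changes the distribution of a trial by $O(m/K)$ in total variation, which affects only the probability of acceptance. The prime is found by sampling and deterministic primality testing. Thus the expected number of trials is at most $2$.

\begin{proof}[Proof of Proposition~\ref{prop:plant}]
Assertion (1) follows from $M_t\leq b_t\leq2M_t$ and Eqs.~\eqref{eq:delta} and \eqref{eq:ct}. Assertion (2) follows from Eq.~\eqref{eq:param}.

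For (3), round $u$ and $v$ up to $N^{-1}\Z^d$. This leaves $U\cap[v,u)$ unchanged, changes $\Delta(v,u)$ by $O(1)$, and changes each value of $\Psi$ by $O(1/K)$. The vectors $lh^t$ are distinct, because the $k^t$ are primitive and have distinct positive last entries. By Eqs.~\eqref{eq:chi} and \eqref{eq:ct}, for each $t$ the terms $lh^t$ with $1\leq|l|\leq K$ contribute
\[
2B\pi^{-d}\epsilon_t\Psi(h^t\circ u;h^t\circ v)+O(B/K)
\]
to Eq.~\eqref{eq:fourier}. By Eq.~\eqref{eq:accept}, the total error is at most $\eta mB/2+O(1+mB/K)$, which is at most $\eta mB$ for large $K_0$.
\end{proof}

\section{Application to the star discrepancy}
\label{sec:star}

The last two entries of $u$ allow us to optimize the $m$ terms of Eq.~\eqref{eq:plant} separately. This rests on a familiar property of lacunary sequences.

\begin{prop}\label{prop:lac}
Let $0<\eta\leq1/2$, and let $q_1,\dots,q_m$ be nonzero integers with $|q_{t+1}|\geq|q_t|/\eta$. For any real $x_0,y_1,\dots,y_m$, there is an $x$ with $|x-x_0|\leq1/|q_1|$ and $\|q_tx-y_t\|\leq\eta$ for all $t$. For rational data it can be found in polynomial time.
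\end{prop}

\begin{proof}
Start from $x=x_0$. For $t=1,\dots,m$, move $x$ by at most $1/(2|q_t|)$ so that $q_tx\equiv y_t$ modulo $1$. The later moves change $q_tx$ by at most $(\eta+\eta^2+\cdots)/2\leq\eta$.
\end{proof}

What remains is a trigonometric problem in the first $d-2$ entries. Such problems with frequencies in binary have been known to be hard since the work of Plaisted \cite{Pla} and Lagarias \cite{Lag}. We derive the gap version that we need from H\aa stad's theorem \cite{Has}, which concerns systems of linear equations over $\mathbb F_2$ with exactly three variables in each equation. For every $\eta>0$, it is NP-hard to distinguish systems in which a fraction $1-\eta/2$ of the equations can be satisfied from those in which no more than a fraction $(1+\eta)/2$ can.

\begin{prop}\label{prop:sine}
For every fixed $0<\eta\leq1/8$, given integers $\xi_1,\dots,\xi_\mu$ in binary, not all zero, it is NP-hard to distinguish the following cases.
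\begin{enumerate}
\item[(Y)] There is a real $x$ with $\|\xi_ix-1/2\|\leq\eta$ for at least $(1-\eta)\mu$ indices $i$.
\item[(N)] For every real $x$, $\ \frac1\mu\sum_i|\sin(\pi\xi_ix)|\leq\frac2\pi(1+\eta)$.
\end{enumerate}
\end{prop}

\begin{proof}
Take a system in the variables $z_1,\dots,z_V$. For every ordered pair of its equations $z_i+z_j+z_k=\beta$ and $z_{i'}+z_{j'}+z_{k'}=\beta'$, list the $2^7$ forms
\[
\pm\theta x_0\pm x_i\pm x_j\pm x_k\pm x_{i'}\pm x_{j'}\pm x_{k'},\qquad\theta=\one[\beta=\beta'].
\]
Put $q=\lceil7/\eta\rceil$, and let $\xi_1,\dots,\xi_\mu$ be the values of these forms at $x_i=q^i$, $0\leq i\leq V$. The values with $\theta=1$ are congruent to $\pm1$ modulo $q$, so they are nonzero.

Suppose that $z\in\{0,1\}^V$ satisfies a fraction $1-\eta/2$ of the equations. At $x_0=1/2$ and $x_i=z_i/2$, every form arising from two satisfied equations equals $1/2$ modulo $1$. Proposition~\ref{prop:lac} gives an $x$ with $\|q^ix-x_i\|\leq1/q$ for all $i$. Hence (Y) holds.

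Suppose instead that no assignment satisfies more than a fraction $(1+\eta)/2$. Let $P(\sigma)$ be the average of $(-1)^\beta\sigma_i\sigma_j\sigma_k$ over the equations. Then $P\leq\eta$ on $\{\pm1\}^V$. Since $P$ is odd and multilinear, $|P|\leq\eta$ on $[-1,1]^V$. For real $x$ put $\sigma_i=\cos(2\pi q^ix)$. Averaging over the signs shows that $\frac1\mu\sum_i\cos(2\pi\xi_ix)$ is the average of
\[
\sigma_0^\theta\,\sigma_i\sigma_j\sigma_k\,\sigma_{i'}\sigma_{j'}\sigma_{k'}
\]
over the pairs of equations. This average is affine in $\sigma_0$. It is a square at $\sigma_0=1$ and equals $-P(\sigma)^2$ at $\sigma_0=-1$. So it is at least $-\eta^2$ for every real $x$. We apply this to $x,2x,3x,\dots$ and use
\[
|\sin\pi y|=\frac2\pi-\frac4\pi\sum_{l\geq1}\frac{\cos(2\pi ly)}{4l^2-1},\qquad\sum_{l\geq1}\frac1{4l^2-1}=\frac12,
\]
to obtain (N).
\end{proof}

For $x\in\R^{d-2}$, define the oscillation
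\[
\omega(x)=\max_{y,z}\Psi(x,y,z)-\min_{y,z}\Psi(x,y,z).
\]
It is nonnegative, periodic and Lipschitz, and it vanishes if an entry of $x$ is $0$.

\begin{prop}\label{prop:osc}
For $d\geq3$ we have
\begin{equation}\label{eq:osc}
\omega(x)\leq\frac{3\sqrt3}4\sum_{l\geq1}\frac1{l^d}\prod_{j=1}^{d-2}|\sin(\pi lx_j)|,\qquad
\omega\bigl(\tfrac12,\dots,\tfrac12\bigr)>\frac45\cdot\frac{3\sqrt3}4\,\zeta(d).
\end{equation}
\end{prop}

\begin{proof}
By Eq.~\eqref{eq:Psi} and a shift of variables, the first bound follows if
\[
G_\theta(y,z)=\cos(\theta-y-z)\cos y\cos z,\qquad|y|,|z|\leq\pi/2,
\]
has oscillation at most $3\sqrt3/4$ for every $\theta$. By symmetry we may assume $0\leq\theta\leq\pi$. If $G_\theta(y,z)>0$, choose $w\equiv\theta-y-z$ modulo $2\pi$ with $|w|<\pi/2$. Then $|y+z+w|\geq\theta$, and the concavity of $\ln\cos$ gives $G_\theta(y,z)\leq\cos^3(\theta/3)$. Since $-G_\theta(y,z)=G_{\pi-\theta}(-y,-z)$, the oscillation is at most
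\[
\cos^3\frac\theta3+\cos^3\frac{\pi-\theta}3=\frac34\Bigl(\cos\frac\theta3+\cos\frac{\pi-\theta}3\Bigr)\leq\frac{3\sqrt3}4.
\]

For the second bound consider $\Psi(\frac12,\dots,\frac12,y,y)$, to which only odd $l$ contribute. If $d$ is even, it equals
\[
\pm\sum_{l\text{ odd}}l^{-d}\cos(2\pi ly)\sin^2(\pi ly).
\]
Comparing $y=1/6$ with $y=1/2$ term by term gives $\omega\geq9/8$. This suffices, because $\frac45\zeta(4)<0.8659<\sqrt3/2$.

If $d$ is odd, the terms are $\pm l^{-d}\sin(2\pi ly)\sin^2(\pi ly)$. Comparing $y=1/3$ with $y=-1/3$ gives
\[
\omega\geq\frac{3\sqrt3}4\Bigl(1-\sum_{l\geq5,\ l\text{ odd}}l^{-3}\Bigr)>0.98\cdot\frac{3\sqrt3}4,
\]
whereas $\frac45\zeta(3)<0.9617$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $\eta$ be small in terms of $d$, and take an instance of Proposition~\ref{prop:sine}. Form all $\mu^{d-2}$ tuples $a=(\xi_{i_1},\dots,\xi_{i_{d-2}})$. Give each tuple without a zero entry to Proposition~\ref{prop:plant} twice, once with each sign, so that $m\leq2\mu^{d-2}$. The resulting $N$ is prime, and $Nd^*_\infty(U)=O(mB)\leq C_d(\log N)^{d+1}$.

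Write $u=(x,u_{d-1},u_d)$ and take $v=0$ in Eq.~\eqref{eq:plant}. The two terms $\epsilon_t\Psi(h^t\circ u)$ belonging to a tuple $a$ have a sum of absolute value at most $\omega(a\circ x)$. By Proposition~\ref{prop:lac}, we can choose $u_{d-1}$ and $u_d$ so that every one of these sums equals $\omega(a\circ x)+O(\eta)$. Therefore
\begin{equation}\label{eq:value}
\frac{\pi^dN}{2B\mu^{d-2}}\,d^*_\infty(U)=\max_{x\in\R^{d-2}}\frac1{\mu^{d-2}}\sum_a\omega(a\circ x)+O(\eta),
\end{equation}
where the sum may be taken over all tuples.

In case (Y), take all entries of $x$ equal to the number provided there. The right-hand side of Eq.~\eqref{eq:value} is then at least $\omega(\frac12,\dots,\frac12)-O(\eta)$. In case (N), insert the first bound of Eq.~\eqref{eq:osc}. For each $l$ the average over tuples factorizes, so the right-hand side is at most
\[
\frac{3\sqrt3}4\zeta(d)\Bigl(\frac2\pi\Bigr)^{d-2}+O(\eta).
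\]
By the second bound of Eq.~\eqref{eq:osc}, the ratio of these two quantities exceeds $\gamma_d$ when $\eta$ is small enough. An approximation within $\gamma_d$ would thus give $\mathrm{NP}\subseteq\mathrm{BPP}$, which is equivalent to $\mathrm{NP}=\mathrm{RP}$. A rational threshold between the two cases gives a zero-error reduction to the decision problem.

Finally, the decision problem lies in NP. The supremum in Eq.~\eqref{eq:star} is the local discrepancy of a closed or half-open anchored box with corner in $N^{-1}\Z^d$. This corner is a certificate, which can be checked by Barvinok's algorithm.
\end{proof}

\begin{rmk}\rm
GLP sets are often centered by subtracting $1/(2N)$ from every entry modulo $1$. This changes $A(u;U)$ by at most $d+1$, so the inapproximability holds for that convention too.
\end{rmk}

\section{Application to the extreme discrepancy and Kronecker sequences}
\label{sec:other}

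The extreme discrepancy of $U$ is the supremum of $|\Delta(v,u)|/N$ over all boxes in $[0,1]^d$. The initial segment of length $N'$ of the Kronecker sequence with step $\alpha$ consists of the points $i\alpha\bmod1$, $0\leq i<N'$. The same GLP sets give hardness for both.

\begin{theorem}\label{thm:other}
Fix $d\geq3$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm approximates either of the following within the factor $\gamma_d$:
\begin{enumerate}[(1)]
\item the extreme discrepancy of $U(N,g)\subset[0,1)^d$, given $N$ and $g$ in binary;
\item the star discrepancy of the initial segment of length $N'$ of the Kronecker sequence with step $\alpha\in\mathbb Q^{d-1}$, given $N'$ and $\alpha$ in binary.
\end{enumerate}
\end{theorem}

\begin{proof}
Use the set $U$ from the proof of Theorem~\ref{thm:hard}, and measure $\Delta$ in units of $2B\mu^{d-2}/\pi^d$. We omit errors $O(\eta)$.

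(1) In case (N), bound the cosine and the last two sines in Eq.~\eqref{eq:Psi} by $1$. This gives $|\Delta|\leq2\zeta(d)(2/\pi)^{d-2}$ for every box.

In case (Y), take $v_1=\dots=v_{d-1}=0$ and choose $u_1,\dots,u_{d-2}$ as before. Put $\varphi_t=(1-\epsilon_t-d)/4$. Proposition~\ref{prop:lac} provides $u_{d-1}$, a number $v_d$ near $1/4$ and a number $u_d$ near $3/4$ such that, modulo $1$ and up to $\eta$,
\[
b_tu_{d-1}=\tfrac12,\qquad c_tv_d=\varphi_t,\qquad c_tu_d=\varphi_t+\tfrac12\qquad\text{for all }t.
\]
For all but a fraction $O(\eta)$ of the tuples, both terms $\epsilon_t\Psi$ then equal $\sum_ll^{-d}\sin^d(\pi l/2)\geq26/27$. Hence $\Delta\geq2\cdot26/27$. Since $26/27>\frac45\zeta(3)$, the gap exceeds $\gamma_d$.

(2) By Proposition~\ref{prop:lac} and $|c_t|\leq\eta N$, we can find an integer $0<N'<N$ with $\|c_tN'/N-1/2\|\leq2\eta$ for all $t$. Let $\alpha=(g_1,\dots,g_{d-1})/N$. Since $g_d=1$, the star discrepancy of the initial segment, multiplied by $N'$, is the supremum of $|\Delta(0,u)|$ subject to $u_d=N'/N$. The argument for Eq.~\eqref{eq:value} applies to this supremum, with $\omega(x)$ replaced by the oscillation of $y\mapsto\Psi(x,y,\frac12)$.

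Only odd $l$ contribute, and $y\mapsto\cos(\theta+\pi ly)\sin(\pi ly)$ has oscillation $1$ for every $\theta$. Put $\kappa=\sum_{l\text{ odd}}l^{-d}<1.052$. The supremum is at least $2-\kappa$ in case (Y), and at most $\kappa(2/\pi)^{d-2}$ in case (N). As $(2-\kappa)/\kappa>0.9$, the gap again exceeds $\gamma_d$.
\end{proof}

In particular, unless $\mathrm{NP}=\mathrm{RP}$, the formula of \cite{Sch} has no two-dimensional counterpart that can be evaluated in polynomial time.

\section{An approximation scheme in the plane}
\label{sec:plane}

For $d=2$, relabelling the points reduces the generator to the form $(1,g)$. Put
\[
\Gamma(p,q)=\bigl|\{0\leq k<p\mid(kg\bmod N)<q\}\bigr|-pq/N.
\]
The function $A(u;U)$ is constant on the cells of the grid of mesh $1/N$, and $\Gamma$ vanishes if $p$ or $q$ is $0$ or $N$. Evaluating at the two extreme corners of each cell gives
\begin{equation}\label{eq:plane}
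Nd^*_\infty(U)=\max\Bigl\{2-\frac1N,\ \max_{0\leq p,q<N}\bigl(-\Gamma(p,q)\bigr),\ \max_{0\leq p,q<N}\Bigl(\Gamma(p,q)+\frac{p+q-1}N\Bigr)\Bigr\}.
\end{equation}
We treat the two inner maxima by dynamic programming along the Euclidean algorithm, trimming the states in the manner of Ibarra and Kim \cite{IK}.

Let $r_0=N$, $r_1=g$ and $r_{i+2}=r_i\bmod r_{i+1}$, ending with $r_J=1$ and $r_{J+1}=0$. Then $J=O(\log N)$. A pair at level $i$ consists of integers $0\leq y,q<r_i$. For such a pair, let $p\in[0,r_i)$ solve $pr_{i+1}\equiv y$ modulo $r_i$, and put
\[
P_i(y)=p/r_i,\qquad F_i(y,q)=\bigl|\{0\leq k<p\mid(kr_{i+1}\bmod r_i)<q\}\bigr|-pq/r_i.
\]
The two objectives in Eq.~\eqref{eq:plane} are $-F_0$ and $F_0+P_0+(q-1)/N$. The following recursion is a form of the reciprocity law used by Dieter \cite{Die}.

\begin{prop}\label{prop:recip}
For $i<J$, write $y=br_{i+1}+y'$ and $q=cr_{i+1}+q'$ with $0\leq y',q'<r_{i+1}$. Then
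\begin{align*}
F_i(y,q)+F_{i+1}(y',q')&=\min\{b,\,c+\one[y'<q']\}+\one[0<q'\leq y']-\frac{yq}{r_ir_{i+1}},\\
P_i(y)+P_{i+1}(y')&=\one[y'>0]+\frac y{r_ir_{i+1}}.
\end{align*}
\end{prop}

\begin{proof}
Write $R=r_i$, $G=r_{i+1}$, $pG=l_0R+y$ and $p'=GP_{i+1}(y')$. Then $0\leq l_0<G$ and $l_0\equiv-p'$ modulo $G$. Hence $l_0=G\,\one[y'>0]-p'$, which proves the second identity.

For the first, we count the multiples $lR+x<pG$ of $G$ with $l\geq0$ and $0\leq x<q$. Let $\chi(x)=\one[(x\bmod G)<q']-q'/G$. Each $l<l_0$ contributes $q/G+\chi(-lR)$, and $l=l_0$ contributes $\min\{b,c+\one[y'<q']\}$. We have $l_0q/G-pq/R=-yq/(RG)$. Finally, $\chi$ sums to zero over a period, so
\[
\sum_{0\leq l<l_0}\chi(-lR)=-\sum_{k=1}^{p'}\chi(kR)=-F_{i+1}(y',q')+\chi(0)-\chi(y').
\]
Since $\chi(0)-\chi(y')=\one[0<q'\leq y']$, the first identity follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
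Fix one of the two objectives. By Proposition~\ref{prop:recip} and $F_J=P_J=0$, it is a signed sum with one term for each level $0,\dots,J-1$. We include $(q-1)/N$ in the term of level $0$ when it is present. Let $V_i$ be the sum of the terms at levels $\geq i$. It depends only on the pair at level $i$.

Let $\eta=1/\lceil4J^2/\varepsilon\rceil$. The \emph{type} of a pair at level $i$ records all order relations among $0,y,q,r_{i+1}$. Its \emph{class} consists of its type together with $\lfloor y/(\eta r_i)\rfloor$ and $\lfloor q/(\eta r_i)\rfloor$. There are $O(\eta^{-2})$ classes.

Start with the only pair $(0,0)$ at level $J$. For $i=J-1,\dots,0$, and for each class at level $i$, store one pair maximizing $V_i$ among the pairs of that class that reduce to a stored pair at level $i+1$.

This step takes polynomial time. For a given stored pair and a given class, the admissible digits $(b,c)$ are the integer points of a rational polygon. On each side of the line $b=c+\one[y'<q']$, the function $V_i$ is a quadratic polynomial in $(b,c)$. Any rational quadratic polynomial can be maximized over the integer points of a rational polygon in polynomial time \cite{DW}.

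To bound the loss, take a pair at level $0$. Replace its reduction at level $i$ by another pair of the same class, keeping the digits at all levels $j<i$. Since $r_{j+2}=r_j\bmod r_{j+1}$, the digits at level $j$ and the type at level $j+1$ determine whether the pair at level $j$ is admissible, and they determine its type. By induction, all the new pairs are admissible and keep their types. So the integer terms in Proposition~\ref{prop:recip} do not change at levels $j<i$.

At these levels $y$ and $q$ change by at most $\eta r_i\leq\eta r_{j+1}$. The term of level $j$ therefore changes by at most $4\eta$. It follows that the best objective value among the extensions of the stored pairs decreases by at most $4J\eta$ from one level to the next. The best stored pair at level $0$ is thus within $4J^2\eta\leq\varepsilon$ of the optimum. Eq.~\eqref{eq:plane} now gives the result.
\end{proof}

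\section{Conclusion and discussion}
\label{sec:concl}

When a GLP set is given by its generator, its star discrepancy has a fully polynomial approximation scheme for $d=2$. For every fixed $d\geq3$ it is hard to approximate within a factor growing exponentially with $d$, unless $\mathrm{NP}=\mathrm{RP}$. Two coordinates make room for many dominant dual vectors at separate scales, and each further coordinate can carry a hard optimization problem. The hard instances have exponentially many points, so these results do not limit methods such as those of \cite{DEM,GWW,SW} when $N$ is small enough for the points to be listed.

Several questions remain. Our reduction is randomized, and we have not removed the randomness. The generators that it produces need not have the Korobov form $(1,a,\dots,a^{d-1})$, so the special case of Lehmer generators is not settled. We have not decided whether the exact value can be found in polynomial time for $d=2$, or whether some constant approximation factor is achievable for a fixed $d\geq3$.

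\end{document}
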